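# Natural Policy Gradient with a Fixed Reuse Window: Short Proofs of the Two Limit Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs of the two limit theorems of Lin, Wang and Zhou for RNPG, a natural policy gradient method that reuses past samples. We assume bounded rewards and importance weights, a bounded Lipschitz score, a compact convex parameter set, Robbins–Monro step sizes, and separate batches for the gradient and the Fisher information matrix. The iterates then approach the limit set of a projected ODE almost surely. For step sizes such as $\alpha n^{-\beta}$ with $1/2<\beta<1$, the normalized error is asymptotically Gaussian, conditionally on convergence to a linearly stable interior equilibrium. Both results follow from one estimate, obtained by conditioning on the history before the reuse window. No stochastic approximation theorem or central limit theorem is invoked. The same proofs allow reuse in the Fisher matrix.

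## 1 Introduction

Policy gradient methods can save interactions with the environment by reweighting old samples. Such methods are harder to analyze than their on-policy counterparts, because the current parameter was computed from the samples being reused. Given that parameter, the samples no longer have their original law, and the gradient estimator is biased [3].

Liu and Zhou [4] showed that this bias does not affect the convergence of stochastic gradient descent. Lin, Wang and Zhou [1, 2] treated the natural policy gradient and obtained both an ODE limit and a Gaussian limit for the error. Their analysis in [2] keeps the stored batches as a memory variable, separates noise from bias, and uses the ODE and SDE methods of stochastic approximation [5]. It excludes reuse in the Fisher information matrix (FIM), because correlated samples then appear inside an inverse. General theorems for controlled Markov noise offer another route. That of Fort [6] uses two Poisson equations, a localization argument and the central limit theorem for martingale arrays. Is this machinery needed when every sample is discarded after a fixed number of steps?

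We show that it is not. We center each update at its conditional mean given the history *before its oldest sample was drawn*. From that viewpoint all its samples are new, and they are almost i.i.d. because the parameter barely moves within one window.

**Contributions.** Under the boundedness, smoothness and sampling conditions of Assumption 1, we (i) replace the analysis of bias and dependence by one comparison lemma, which gives the ODE limit; (ii) derive the Gaussian limit at a stable interior equilibrium, for regular step sizes (Assumption 2), from a telescoping sum and a scalar inequality; and (iii) cover any fixed FIM reuse size with no additional argument. The proofs use no Poisson equation, stopping time or diffusion limit.

**Sources of the ideas.** That reused samples are nearly i.i.d. is offered as intuition in [2, Section 2.4]. Conditioning on a delayed history and comparing with a frozen policy are familiar from temporal-difference learning [7, 8]. The compactness argument for the ODE is classical [5]. The split into a linear recursion and a remainder, and the conditioning on the limit point, appear in [6]. Our characteristic function calculation combines the compensated exponential from proofs of the martingale central limit theorem [9] with a local expansion in the manner of Tikhomirov [10].

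## 2 Methodology

Consider an MDP with reward $\mathcal R$, discount factor $\gamma\in(0,1)$ and policies $\pi_\theta$, $\theta\in\Theta\subset\mathbb R^d$. The initial law, transitions and policies have densities with respect to fixed measures, which may be counting measures. Let $\eta(\theta)$ be the expected discounted return and $A^{\pi_\theta}=Q^{\pi_\theta}-V^{\pi_\theta}$ the advantage. If $p_{t,\theta}$ is the density of the state–action pair at time $t$, the occupancy density is
$$d_\theta=(1-\gamma)\sum_{t\ge0}\gamma^tp_{t,\theta}.$$

### 2.1 Natural Policy Gradient

For $\xi=(s,a)$, define the score $\psi(\xi,\theta)=\nabla_\theta\log\pi_\theta(a\mid s)$ and put
$$G(\xi,\theta)=\frac{A^{\pi_\theta}(\xi)\,\psi(\xi,\theta)}{1-\gamma},\qquad S(\xi,\theta)=\psi(\xi,\theta)\psi(\xi,\theta)^\top .$$
The policy gradient theorem [11] states that $\nabla\eta(\theta)=\mathbb E_{\xi\sim d_\theta}G(\xi,\theta)$. The FIM is $\mathbb E_{\xi\sim d_\theta}S(\xi,\theta)$.

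### 2.2 RNPG: The Update with Reuse

Fix a batch size $B$ and reuse sizes $K$ for the gradient and $K_2$ for the FIM. Set $L=\max(K,K_2)$. At iteration $n$, draw $2B$ samples $\xi_n^1,\dots,\xi_n^B,\zeta_n^1,\dots,\zeta_n^B$, which are i.i.d. from $d_{\theta_n}$ given the past. With $\omega(\xi,\theta'\mid\theta)=d_{\theta'}(\xi)/d_\theta(\xi)$, form
$$\widehat g_n=\frac1{KB}\sum_{m=n-K+1}^n\sum_{i=1}^B\omega(\xi_m^i,\theta_n\mid\theta_m)\,G(\xi_m^i,\theta_n),$$
$$\widehat F_n=\epsilon I+\frac1{K_2B}\sum_{m=n-K_2+1}^n\sum_{i=1}^B\omega(\zeta_m^i,\theta_n\mid\theta_m)\,S(\zeta_m^i,\theta_n),$$
where $\epsilon>0$. The first few iterations average over the batches available. The update is
$$\theta_{n+1}=\operatorname{Proj}_\Theta(\theta_n+\alpha_nY_n),\qquad Y_n=\widehat F_n^{-1}\widehat g_n. \tag{1}$$
Let $\mathcal F_n$ be generated by $\theta_0\in\Theta$ and all samples through iteration $n$. Thus $Y_n$ and $\theta_{n+1}$ are $\mathcal F_n$-measurable.

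**Note on the sampling.** The theorems announced in [1] are established in [2] for $K_2=1$ and conditionally independent gradient and FIM estimators. Separate batches are the means proposed there for obtaining this independence.

## 3 Theoretical Results

The statements in [1] are informal, so we begin with the hypotheses.

**Assumption 1.**

1. The step sizes are deterministic and positive, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$.
2. The set $\Theta$ is compact and convex, and $\mathcal R$ is bounded.
3. The policy is positive and differentiable in $\theta$. Its score is bounded and Lipschitz in $\theta$, uniformly in $\xi$.
4. The weights $\omega$ are uniformly bounded.

These conditions follow from Assumption 1 of [2] whenever the state marginal $d_\theta(s)$ is bounded by a constant $D$. This is automatic when $d_\theta(s)$ is a probability, as it is defined there, and is a requirement when it is read as a density. Indeed, [2] assumes that $d_\theta(s,a)\ge\epsilon_d>0$ and that $\nabla\pi_\theta$ is bounded and Lipschitz. Hence $\pi_\theta\ge\epsilon_d/D$, which gives condition 3 and bounds $\pi_{\theta'}/\pi_\theta$. Integrating over $a$ bounds $d_\theta(s)$ from below, and condition 4 follows.

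Define
$$\bar F^{-1}(\theta)=\mathbb E\Big[\Big(\epsilon I+\frac1{K_2B}\sum_{i=1}^{K_2B}S(\zeta^i,\theta)\Big)^{-1}\Big],\qquad h(\theta)=\bar F^{-1}(\theta)\nabla\eta(\theta),$$
where the $\zeta^i$ are i.i.d. from $d_\theta$. Let $N(y)=\{w:\langle w,v-y\rangle\le0\text{ for all }v\in\Theta\}$ be the normal cone. A solution of the projected ODE is a Lipschitz curve $y$ in $\Theta$ that satisfies, at almost every time,
$$\dot y=h(y)+z,\qquad z\in-N(y). \tag{2}$$
Its limit set, taken over all initial conditions, is
$$\mathcal L=\bigcap_{T>0}\overline{\{y(t):t\ge T,\ y\text{ solves (2) on }[0,\infty)\}}.$$
Put $t_n=\sum_{k<n}\alpha_k$. Let $\theta(\cdot)$ interpolate the values $\theta(t_n)=\theta_n$ linearly, with $\theta(t)=\theta_0$ for $t<0$.

**Theorem 1 (Convergence).** *Under Assumption 1, the following hold almost surely.*

*(a) Every subsequence of the curves $\theta(t_n+\cdot)$ has a further subsequence that converges, locally uniformly on $\mathbb R$, to a solution of (2).*

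*(b) $\operatorname{dist}(\theta_n,\mathcal L)\to0$.*

*(c) If the projection in (1) acts only finitely often, then $\nabla\eta(\theta_n)\to0$.*

**Discussion.** For $K_2=1$, parts (a) and (b) are the conclusions of [2, Theorem 1], the formal version of [1, Theorem 1]. The piecewise constant interpolation used there has the same limits, since the steps tend to zero. Part (c) is a supplement. The discussion in [1, 2] asserts its conclusion when the boundary contains no local optimum, whereas we claim it only under the condition stated.

**Assumption 2.**

1. $\alpha_{n+1}^{-1}-\alpha_n^{-1}\to\kappa$ for some $\kappa\in[0,\infty)$.
2. The point $\bar\theta$ is interior to $\Theta$, and the event $\mathcal E=\{\theta_n\to\bar\theta\}$ has positive probability.
3. $h(\theta)=\mathcal G(\theta-\bar\theta)+o(|\theta-\bar\theta|)$, and every eigenvalue of $J=\mathcal G+\frac\kappa2I$ has negative real part.

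For $\alpha_n=\alpha n^{-\beta}$ with $1/2<\beta<1$, we have $\kappa=0$ and $J=\mathcal G$. For $\alpha_n=\alpha/n$, we have $\kappa=1/\alpha$.

To describe the covariance, consider the *frozen process* at $\theta$. Its samples are i.i.d. from $d_\theta$ at all times $n\in\mathbb Z$, every parameter in the estimators equals $\theta$, and every weight equals one. Denote its FIM estimator and direction by $\widehat F_n^\theta$ and $Y_n^\theta$. Set
$$\Sigma_\eta=\operatorname{Cov}_{\xi\sim d_{\bar\theta}}G(\xi,\bar\theta),\qquad \Delta_j=(\widehat F_j^{\bar\theta})^{-1}-\bar F^{-1}(\bar\theta),$$
$$\Sigma_1=\bar F^{-1}(\bar\theta)\,\Sigma_\eta\,\bar F^{-1}(\bar\theta),\qquad \Sigma_2=\sum_{|j|<\min(K,K_2)}\Big(1-\frac{|j|}K\Big)\mathbb E[\Delta_j\Sigma_\eta\Delta_0].$$

**Theorem 2 (Gaussian Limit and Rate).** *Under Assumptions 1 and 2, and under the probability $\mathbb P(\cdot\mid\mathcal E)$,*
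$$\frac{\theta_n-\bar\theta}{\sqrt{\alpha_n}}\Rightarrow\mathcal N(0,\Sigma_\infty),$$
*where, with $J\oplus J=J\otimes I+I\otimes J$,*
$$\operatorname{vec}\Sigma_\infty=-(J\oplus J)^{-1}\operatorname{vec}\widehat\Sigma,\qquad \widehat\Sigma=\frac1B\Sigma_1+\frac1{KB}\Sigma_2 .$$

**Discussion.** The case $K_2=1$, $\kappa=0$, $\mathbb P(\mathcal E)=1$ is the statement of [1, Theorem 2]. Assumption 2 is our formulation of the hypotheses omitted there, and is not transcribed from [2]. It consists of the usual local conditions (C1 and C4 in [6]), with differentiability required only at $\bar\theta$. We do not assume that the normalized errors are tight or that $\widehat\Sigma$ is nonsingular.

When $K_2=1$, the matrix $\Sigma_2=\mathbb E[\Delta_0\Sigma_\eta\Delta_0]$ is positive semidefinite, and none of $J,\Sigma_1,\Sigma_2$ depends on $K$. Hence $\Sigma_\infty=\int_0^\infty e^{Jt}\widehat\Sigma e^{J^\top t}dt$ is nonincreasing in $K$.

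## 4 Proofs

We write $|\cdot|$ for the Euclidean norm and its operator norm, and $C$ for a deterministic constant that may change between lines. The bounds $O(\cdot)$ and $o(\cdot)$ are uniform over sample paths, except where a path has been fixed.

### 4.1 Comparison with the Frozen Process

**Lemma 1 (Regularity).** *Under Assumption 1, $G$ and $S$ are bounded and Lipschitz in $\theta$, uniformly in $\xi$. For $\theta\in\Theta$ and $\delta>0$ there is a function $\Lambda_{\theta,\delta}$ such that*
$$|\omega(\xi,\theta'\mid\theta)-1|\le\Lambda_{\theta,\delta}(\xi)\ \text{ whenever }|\theta'-\theta|\le\delta,\qquad \mathbb E_{d_\theta}\Lambda_{\theta,\delta}\le C\delta .$$
*In particular, $\theta\mapsto d_\theta$ is Lipschitz in total variation.*

*Proof.* Let $U$ bound the score, and fix $\delta_0>0$ with $\gamma e^{U\delta_0}<1$. Suppose $|\theta'-\theta|\le\delta\le\delta_0$. The likelihood ratio of a path through time $t$ lies between $e^{-U(t+1)\delta}$ and $e^{U(t+1)\delta}$, so
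$$|p_{t,\theta'}-p_{t,\theta}|\le(e^{U(t+1)\delta}-1)\,p_{t,\theta}.$$
We may therefore take
$$\Lambda_{\theta,\delta}=\frac{1-\gamma}{d_\theta}\sum_{t\ge0}\gamma^t(e^{U(t+1)\delta}-1)\,p_{t,\theta},\qquad\text{with mean }\ \frac{e^{U\delta}-1}{1-\gamma e^{U\delta}}\le C\delta .$$
The same comparison for paths started at $s$ or $(s,a)$ shows that $V^{\pi_\theta}$ and $Q^{\pi_\theta}$ change by at most $C\delta$. For $\delta>\delta_0$, these bounds hold with a constant $\Lambda$, because $\omega$, $V^{\pi_\theta}$ and $Q^{\pi_\theta}$ are bounded. Finally, $G$ and $S$ are products of bounded Lipschitz functions. ∎

Since $\widehat F_n\succeq\epsilon I$, it follows that $|Y_n|\le C$ and $|\theta_{n+1}-\theta_n|\le C\alpha_n$.

**Lemma 2 (Freezing).** *Under Assumption 1, fix an integer $\ell\ge L$ and a polynomial $f$. Then $\varphi(\theta)=\mathbb Ef(Y_L^\theta,\dots,Y_\ell^\theta)$ is Lipschitz, and for all $m\ge0$,*
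$$\mathbb E[f(Y_{m+L},\dots,Y_{m+\ell})\mid\mathcal F_m]=\varphi(\theta_m)+O(\alpha_m+\dots+\alpha_{m+\ell}).$$

*Proof.* These directions use only the samples of iterations $m+1,\dots,m+\ell$. The parameters $\theta_m,\dots,\theta_{m+\ell}$ lie within $\delta=C(\alpha_m+\dots+\alpha_{m+\ell})$ of one another. Inversion is Lipschitz on $\{F\succeq\epsilon I\}$, because $F_1^{-1}-F_2^{-1}=F_1^{-1}(F_2-F_1)F_2^{-1}$. So the integrand is a bounded Lipschitz function of the weights and of the values of $G$ and $S$. We make three replacements, each of which changes its conditional mean by $O(\delta)$.

First, replace each weight by one. For a sample $\xi$ of iteration $j$, the change is at most $\Lambda_{\theta_j,\delta}(\xi)$, however the later parameters depend on $\xi$. This bound has mean $O(\delta)$ given $\mathcal F_{j-1}$.

Second, evaluate every $G$ and $S$ at $\theta_m$, using Lemma 1.

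Third, for $j=m+\ell,\dots,m+1$ in turn, replace the conditional law $d_{\theta_j}^{\otimes2B}$ of the samples of iteration $j$ by $d_{\theta_m}^{\otimes2B}$. These laws differ by $O(\delta)$ in total variation.

The resulting expectation is $\varphi(\theta_m)$. The last two replacements, applied to two frozen processes, show that $\varphi$ is Lipschitz. ∎

The frozen sequence $(Y_n^\theta)$ is stationary, and terms at least $L$ apart are independent. Its gradient and FIM samples are independent, so $\mathbb EY_n^\theta=h(\theta)$. Put
$$\Gamma_j(\theta)=\operatorname{Cov}(Y_j^\theta,Y_0^\theta),\qquad\Gamma(\theta)=\sum_{|j|<L}\Gamma_j(\theta),$$
and note that $\Gamma_{-j}=\Gamma_j^\top$. By Lemma 2, $h$ and all $\Gamma_j$ are Lipschitz.

For $n\ge L$, define the bounded, $\mathcal F_n$-measurable noise
$$W_n=Y_n-\mathbb E[Y_n\mid\mathcal F_{n-L}],$$
and let $\bar\alpha_n=\alpha_{n-L}+\dots+\alpha_n$. Lemma 2 with $\ell=L$ gives
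$$Y_n=h(\theta_n)+W_n+O(\bar\alpha_n),\qquad\mathbb E[W_n\mid\mathcal F_{n-L}]=0. \tag{3}$$
In particular, $W_{n-j}=Y_{n-j}-h(\theta_{n-2L})+o(1)$ for $0\le j<L$. Multiplying out and applying Lemma 2 with $\ell=2L$ gives
$$\mathbb E[W_nW_{n-j}^\top\mid\mathcal F_{n-2L}]=\Gamma_j(\theta_{n-2L})+o(1),\qquad0\le j<L. \tag{4}$$
The importance weights play no further role.

### 4.2 Proof of Theorem 1: Convergence

Split $\sum\alpha_nW_n$ according to the residue of $n$ modulo $L$. By (3), each part is a martingale, and it is bounded in mean square because $\sum\alpha_n^2<\infty$. So each part converges almost surely. Also $\sum\alpha_n\bar\alpha_n<\infty$ by the Cauchy–Schwarz inequality. Hence
$$\sum_n\alpha_n\big(Y_n-h(\theta_n)\big)\quad\text{converges almost surely.} \tag{5}$$
The same splitting shows that $\sum\alpha_n\nabla\eta(\theta_{n-L})^\top W_n$ converges almost surely. Fix a path on which both series converge.

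(a) Write $\theta_{k+1}=\theta_k+\alpha_k(Y_k+z_k)$. The properties of projection onto a convex set give
$$|z_k|\le|Y_k|\le C,\qquad\langle z_k,v-\theta_{k+1}\rangle\ge0\quad\text{for all }v\in\Theta .$$
The curves $y_n=\theta(t_n+\cdot)$ are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence with a locally uniform limit $y$.

Let $\tilde z(u)=z_k$ on $[t_k,t_{k+1})$. For fixed $s<t$, (5) gives
$$y_n(t)-y_n(s)-\int_s^th(y_n(u))\,du=\int_s^t\tilde z(t_n+u)\,du+o(1).$$
For every $z_k$ in the last integral, $|\theta_{k+1}-y_n(s)|\le C(t-s)+o(1)$. Taking the inner product with $v-y_n(s)$ and passing to the limit therefore yields
$$\Big\langle y(t)-y(s)-\int_s^th(y(u))\,du,\ v-y(s)\Big\rangle\ge-C(t-s)^2 .$$
Divide by $t-s$ and let $t\downarrow s$. At every point of differentiability, hence almost everywhere, we obtain $\dot y-h(y)\in-N(y)$.

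(b) Let $p$ be an accumulation point of $(\theta_n)$. By (a), there is a solution $y$ on $\mathbb R$ with $y(0)=p$. For every $T$, the solution $y(\cdot-T)$ reaches $p$ at time $T$, so $p\in\mathcal L$. Compactness of $\Theta$ gives (b).

(c) By Lemma 1, $\nabla\eta$ is Lipschitz. When $z_n=0$, Taylor's formula and (3) give
$$\eta(\theta_{n+1})-\eta(\theta_n)=\alpha_n\nabla\eta(\theta_n)^\top h(\theta_n)+\alpha_n\nabla\eta(\theta_{n-L})^\top W_n+O(\alpha_n\bar\alpha_n).$$
The return $\eta$ is bounded, and $\bar F^{-1}\succeq cI$ for some $c>0$ because $S$ is bounded. Summing gives $\sum\alpha_n|\nabla\eta(\theta_n)|^2<\infty$. Thus the Lipschitz function $t\mapsto|\nabla\eta(\theta(t))|^2$ is integrable on $[0,\infty)$, and so it tends to zero. ∎

### 4.3 Proof of Theorem 2: Gaussian Limit and Rate

**Step 1: The frozen covariance.** Since $h(\bar\theta)=0$, we have $\nabla\eta(\bar\theta)=0$. The frozen gradient batch means at $\bar\theta$ are therefore i.i.d. and centered, with covariance $\Sigma_\eta/B$, and they are independent of $(\Delta_j)$. Two gradient windows at lag $j$ share $(K-|j|)_+$ batches. Hence
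$$\Gamma_j(\bar\theta)=\frac{(K-|j|)_+}{K^2B}\big(\Sigma_1+\mathbb E[\Delta_j\Sigma_\eta\Delta_0]\big).$$
The expectation vanishes for $|j|\ge K_2$, and $\sum_j(K-|j|)_+=K^2$. Summing over $j$ gives $\Gamma(\bar\theta)=\widehat\Sigma$.

**Step 2: The linear recursion.** Define a norm by $\|x\|^2=\int_0^\infty|e^{Jt}x|^2dt$. It satisfies
$$\|(I+\alpha J)x\|^2=\|x\|^2-\alpha|x|^2+\alpha^2\|Jx\|^2 .$$
So there are $\lambda>0$ and $n_0\ge2L$ such that
$$\|I+\alpha_kJ\|\le1-2\lambda\alpha_k\qquad(k\ge n_0). \tag{6}$$
Let $Z_{n_0}=0$ and $Z_{n+1}=(I+\alpha_nJ)Z_n+\sqrt{\alpha_n}\,W_n$. With sums over $n_0\le k<n$,
$$Z_n=\sum_k\sqrt{\alpha_k}\,\Phi_{n,k}W_k,\qquad\Phi_{n,k}=\prod_{j=k+1}^{n-1}(I+\alpha_jJ).$$
By (6), the $\Phi_{n,k}$ are bounded and tend to zero for fixed $k$. Telescoping gives $\sum_k2\lambda\alpha_k\prod_{j=k+1}^{n-1}(1-2\lambda\alpha_j)\le1$. Consequently,
$$\sum_k\alpha_k|\Phi_{n,k}|^2\le C,\qquad\sum_kc_k\alpha_k|\Phi_{n,k}|^2\to0\quad\text{whenever }c_k\to0. \tag{7}$$
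By (3), terms of $Z_n$ at least $L$ apart are orthogonal. So (7) gives $\sup_n\mathbb E|Z_n|^2<\infty$.

The definition of $\Sigma_\infty$ says that $J\Sigma_\infty+\Sigma_\infty J^\top=-\widehat\Sigma$. Thus
$$\alpha_k\widehat\Sigma=\Sigma_\infty-(I+\alpha_kJ)\Sigma_\infty(I+\alpha_kJ)^\top+O(\alpha_k^2).$$
Multiply by $\Phi_{n,k}$ on the left and by its transpose on the right, and sum over $k$. The right side telescopes to $\Sigma_\infty+o(1)$, by (7). On $\mathcal E$ we have $\Gamma(\theta_k)\to\widehat\Sigma$, so (7) also gives
$$\sum_k\alpha_k\Phi_{n,k}\Gamma(\theta_k)\Phi_{n,k}^\top\to\Sigma_\infty\qquad\text{on }\mathcal E. \tag{8}$$

**Step 3: The characteristic function of $Z_n$.** Fix $u\in\mathbb R^d$. Suppressing the dependence on $n$, put
$$b_k=\sqrt{\alpha_k}\,\Phi_{n,k}^\top u,\qquad w_k=b_k^\top W_k,\qquad q_k=b_k^\top\Gamma(\theta_k)b_k,$$
$$M_k=\exp\sum_{j=n_0}^k\Big(\mathrm iw_j+\frac{q_j}2\Big).$$
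Each $M_k$ is $\mathcal F_k$-measurable, and $|M_k|\le C$ by (7). We show that $M_k$ has almost constant mean.

In this step, $o(\cdot)$ refers to $k\to\infty$, uniformly in $n>k$. Assumption 2 gives $\alpha_{k-1}/\alpha_k=1+\kappa\alpha_k+o(\alpha_k)$. Since
$$b_{k-1}=\sqrt{\alpha_{k-1}/\alpha_k}\,(I+\alpha_kJ)^\top b_k,$$
we have $b_{k-j}=b_k+o(|b_k|)$ for $0\le j\le2L$. Also $|b_k|\le C\sqrt{\alpha_k}=o(1)$.

For $k\ge n_0+2L$, expanding the exponentials gives
$$M_k-M_{k-1}=M_{k-1}\Big(\mathrm iw_k+\frac{q_k-w_k^2}2\Big)+O(|b_k|^3),$$
$$M_{k-1}=M_{k-L}\Big(1+\mathrm i\sum_{j=1}^{L-1}w_{k-j}\Big)+O(|b_k|^2),\qquad M_{k-L}=M_{k-2L}+O(|b_k|).$$
Substituting the second line into the first, we obtain
$$M_k-M_{k-1}=\mathrm iM_{k-L}w_k+\frac{M_{k-2L}}2\Big(q_k-w_k^2-2\sum_{j=1}^{L-1}w_kw_{k-j}\Big)+O(|b_k|^3).$$
Condition on $\mathcal F_{k-2L}$. The first term has mean zero by (3). By (4), the mean of $w_k^2+2\sum_jw_kw_{k-j}$ is $b_k^\top\Gamma(\theta_{k-2L})b_k+o(|b_k|^2)$. The same is true of $q_k$, because $\Gamma$ is Lipschitz. Therefore
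$$\mathbb E[M_k-M_{k-1}\mid\mathcal F_{k-2L}]=o(|b_k|^2). \tag{9}$$

Fix $m\ge n_0$ and an event $\mathcal D\in\mathcal F_m$. Summing (9) over $m+2L<k<n$ and using (7) gives
$$\mathbb E[\mathbf 1_{\mathcal D}(M_{n-1}-M_{m+2L})]\to0 .$$
Moreover, $M_{m+2L}\to1$ uniformly as $n\to\infty$, since $b_k\to0$ for each fixed $k$. Hence $\mathbb E[\mathbf 1_{\mathcal D}M_{n-1}]\to\mathbb P(\mathcal D)$.

The event $\mathcal E$ can be approximated in probability by events in $\bigcup_m\mathcal F_m$, and $|M_{n-1}|\le C$. So this limit also holds for $\mathcal D=\mathcal E$. Now $\sum_kw_k=u^\top Z_n$, and (8) gives $\sum_kq_k\to u^\top\Sigma_\infty u$ on $\mathcal E$. By bounded convergence,
$$\mathbb E\big[e^{\mathrm iu^\top Z_n}\mid\mathcal E\big]\to e^{-u^\top\Sigma_\infty u/2}.$$
Lévy's continuity theorem gives $Z_n\Rightarrow\mathcal N(0,\Sigma_\infty)$ under $\mathbb P(\cdot\mid\mathcal E)$.

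**Step 4: The nonlinear remainder.** Let $X_n=(\theta_n-\bar\theta)/\sqrt{\alpha_{n-1}}$ and $r_n=\|X_n-Z_n\|$. Define
$$v_{n_0}=1,\qquad v_{n+1}=(1-\lambda\alpha_n)v_n+\lambda\alpha_n(1+\|Z_n\|).$$
Each update is a convex combination, so $v_n\ge1$ and, by Step 2, $\sup_n\mathbb Ev_n<\infty$. We claim that $r_n/v_n\to0$ on $\mathcal E$.

Fix a path in $\mathcal E$. The projection is eventually inactive, because $\bar\theta$ is interior and $\alpha_nY_n\to0$. From then on,
$$X_{n+1}=\sqrt{\alpha_{n-1}/\alpha_n}\,X_n+\sqrt{\alpha_n}\,Y_n=(I+\alpha_nJ)X_n+\sqrt{\alpha_n}\,W_n+o(\alpha_n)(1+\|X_n\|).$$
The second equality uses (3), the expansion of $h$, the bound $\bar\alpha_n=O(\alpha_n)$, and $\sqrt{\alpha_{n-1}/\alpha_n}=1+\kappa\alpha_n/2+o(\alpha_n)$.

Fix $\delta\in(0,1)$ and subtract the recursion for $Z_n$. By (6), for all large $n$,
$$r_{n+1}\le(1-2\lambda\alpha_n)r_n+\delta\lambda\alpha_n(1+\|Z_n\|+r_n),$$
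and therefore
$$r_{n+1}-\delta v_{n+1}\le(1-\lambda\alpha_n)(r_n-\delta v_n).$$
Since $\sum\alpha_n=\infty$, we get $\limsup_n(r_n-\delta v_n)\le0$. As $v_n\ge1$ and $\delta$ is arbitrary, the claim follows.

The sequence $v_n$ is bounded in probability, so $r_n\to0$ in probability under $\mathbb P(\cdot\mid\mathcal E)$. Thus $X_n$ has the same limit law as $Z_n$. Since $\alpha_{n-1}/\alpha_n\to1$, so does $(\theta_n-\bar\theta)/\sqrt{\alpha_n}$. ∎

## 5 Conclusion

Under Assumption 1, an RNPG update viewed from before its reuse window has almost the same moments as an update built from i.i.d. samples. The first moment gives the ODE limit. Under Assumption 2, the second moments give the Gaussian limit, and the factor $1/K$ comes from counting the batches that two windows share. The comparison uses only that matrix inversion is bounded and Lipschitz on $\{F\succeq\epsilon I\}$, which is why it also covers FIM reuse. Growing windows, approximate or unbounded weights, and rates at boundary equilibria are not treated here.
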